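# COMPONENT AVERAGING AS A CONTRACTION: A SHORT, DIRECT CONVERGENCE PROOF FOR CARP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Gordon and Gordon for component-averaged row projections (CARP). The blocks are fixed and may overlap, and the relaxation parameters lie in $[\epsilon,2-\epsilon]$ for some $\epsilon>0$. Each variable is weighted by the number of blocks in which it occurs. In the resulting norm, every CARP iteration is a contraction of one fixed affine subspace, with a constant that does not depend on the number of internal sweeps. This yields both halves of the theorem: convergence for consistent systems with arbitrary positive numbers of sweeps, and cyclic convergence for inconsistent systems when the sweeps and parameters repeat periodically. The proof uses no superspace, no averaging lemma, and no convergence theorem for projection methods. For consistent systems it also identifies the limit and gives a linear rate. The same estimates apply to the consistent convex feasibility problem.

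**Key words.** block-parallel, component-averaging, contraction, convex feasibility problem, cyclic convergence, Kaczmarz's method, sparse linear systems

**AMS subject classifications.** 15A06, 65F10, 65F50, 65Y05

## 1. Introduction.

Kaczmarz's method (KACZ) [10] solves a linear system by projecting onto its hyperplanes one at a time. The CARP algorithm of Gordon and Gordon [8] is a block-parallel form of this method. Each block of equations performs KACZ sweeps on its own copy of the current iterate, and each variable is then averaged over the blocks in which it occurs.

The main theorem of [8] has two parts, both for relaxation parameters bounded away from 0 and 2. On a consistent system, CARP converges to a solution, however the parameters and the positive numbers of sweeps vary. On an inconsistent system, it converges cyclically if the sweeps and parameters are cyclic. The original proof rewrites CARP in a larger space and shows by induction that averaging is a product of row projections there. It then applies a theorem of Aharoni and Censor [1] for the first part, and theorems of Tanabe [12] and of Eggermont, Herman, and Lent [7] for the second.

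In this paper we derive both parts from one contraction estimate in the original space. A sweep reduces the squared error by at least a fixed multiple of each squared residual of its block. In a suitably weighted norm, averaging preserves the sum of the reductions made by the blocks. An iteration is therefore a contraction on the affine subspace in which the iterates move. Apart from elementary linear algebra, we need only the Cauchy–Schwarz inequality and Banach's fixed point theorem.

Section 2 discusses earlier proofs and the sources of our ideas. Section 3 contains the algorithm, the proof, and two applications, and section 4 sums up.

## 2. Relation to previous work.

The superspace of [8] generalizes the product space of Pierra [11], in which an average is a single orthogonal projection onto a diagonal subspace. That observation can replace the induction in [8], but the convergence of the resulting projection method must still be proved, in both the consistent and the inconsistent case. Our proof includes this work.

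Censor and Segal [6] studied string-averaging for sparse families of directed operators, a nonlinear setting concerned with finding a common fixed point. Cegielski and Censor [3] treated simultaneous methods with componentwise weights, assuming a common fixed point and conditions on each component of the operators. Censor, Nisenbaum, and Reich [5] recently placed CARP within a general string-averaging scheme; their convergence theorems concern a different instance of that scheme.

Our ingredients have close precedents.

- The weighted norm is the one that the superspace of [8] induces on the original space. For blocks of one equation, the same weights underlie the analysis of diagonally relaxed projections by Censor, Elfving, Herman, and Nikazad [4].
- The fact that a KACZ sweep contracts the row space goes back to Tanabe [12]. Han and Xie [9] give a short treatment for unrelaxed sweeps in varying orders on consistent systems.
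- Bounding a residual by the preceding step lengths is a standard device for projection methods, as is the monotonicity argument of section 3.4; see Bauschke and Borwein [2].

Our contribution is to combine these ideas into one estimate for a whole CARP iteration, uniform in the parameters and the number of sweeps. None of the results just cited is used in the proof.

## 3. Mathematical development.

### 3.1. Background and presentation of CARP.

Consider $m$ equations in $n$ real variables,

$$\langle a^i,x\rangle=b_i\quad(1\le i\le m),\qquad\text{that is,}\qquad Ax=b. \tag{1}$$

As in [8], $A$ has no zero row and no zero column. We scale the equations so that $\|a^i\|=1$, where $\|\cdot\|$ is the Euclidean norm; this does not affect the algorithm. Fix $0<\epsilon\le1$. A *row operation* for equation $i$ is a map

$$u\mapsto u+\lambda\,\bigl(b_i-\langle a^i,u\rangle\bigr)\,a^i,\qquad \epsilon\le\lambda\le2-\epsilon .$$

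Let $B_1,\dots,B_t$ be fixed blocks of equations, possibly overlapping, which together contain all of (1). A *sweep* of a block performs one row operation for each of its equations, in any order. Let $I_j$ be the set of those $q$ for which $x_j$ has a nonzero coefficient in $B_q$, and let $s_j=|I_j|\ge1$.

**DEFINITION 1.** *A* CARP step *is a map $T:\mathbb R^n\to\mathbb R^n$ of the following form. For each block, choose a positive number of sweeps, their orders, and a parameter $\lambda$ for each row operation. Let $\bar x^q$ be the result of applying the sweeps of $B_q$ to $x$, and set*

$$T(x)_j=\frac1{s_j}\sum_{q\in I_j}\bar x^q_j\qquad(1\le j\le n).$$

**ALGORITHM 1 (CARP).**

**Initialization:** *Choose any $x^0\in\mathbb R^n$.*

**Iterative step:** *Choose a CARP step $T_k$ and set $x^{k+1}=T_k(x^k)$.*

This includes Algorithm 2 of [8], in which all blocks perform the same number $p_k$ of sweeps.

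If $T_{k+N}$ is specified by the same choices as $T_k$ for every $k$, the computation splits into identical cycles of $N$ steps. We say that CARP *converges cyclically* if, for each position in the cycle, the points produced at that position form a convergent sequence. A position is a particular row operation in a particular block, or an averaging.

The theorem of [8] also mentions an enlarged system $B''$, which we define only in order to state the result in full. Each $x_j$ is replaced by copies $y_{j,1},\dots,y_{j,s_j}$, one for each block in $I_j$. The system $B''$ consists of the equations of every block, written in that block's copies, together with the *averaging equations*

$$y_{j,1}+\dots+y_{j,\ell}=\ell\,y_{j,\ell+1}\qquad(1\le j\le n,\ \ 1\le\ell<s_j).$$

### 3.2. Convergence proofs.

We first bound the effect of the averaging, then show that every step is a contraction, and finally deduce the theorem. Put

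$$S=\operatorname{diag}(s_1,\dots,s_n),\qquad \|x\|_S^2=\sum_{j=1}^n s_jx_j^2,\qquad V=S^{-1}\operatorname{range}(A^T).$$

Since $\operatorname{range}(A^T)=(\ker A)^\perp$, the subspace $V$ is the orthogonal complement of $\ker A$ for the inner product $\langle Su,v\rangle$.

The displacement $\bar x^q-x$ is a linear combination of the rows of $B_q$. In particular, $\bar x^q_j=x_j$ whenever $q\notin I_j$. Hence

$$T(x)-x=S^{-1}\sum_{q=1}^t(\bar x^q-x)\in V. \tag{2}$$

**LEMMA 1.** *For every CARP step $T$ and all $x,z\in\mathbb R^n$,*

$$\|T(x)-z\|_S^2-\|x-z\|_S^2\ \le\ \sum_{q=1}^t\bigl(\|\bar x^q-z\|^2-\|x-z\|^2\bigr).$$

*Proof.* The square of a mean is at most the mean of the squares, so for each $j$,

$$s_j\bigl[(T(x)_j-z_j)^2-(x_j-z_j)^2\bigr]\le\sum_{q\in I_j}\bigl[(\bar x^q_j-z_j)^2-(x_j-z_j)^2\bigr].$$

The bracket on the right vanishes for $q\notin I_j$, so the sum may be taken over all $q$. Now sum over $j$. □

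**LEMMA 2 (the contraction lemma).** *There is a constant $\rho<1$, depending only on $A$, $S$, and $\epsilon$, such that every CARP step $T$ maps $X=x^0+V$ into itself and satisfies*

$$\|T(x)-T(y)\|_S\le\rho\,\|x-y\|_S\qquad(x,y\in X).$$

*Proof.* By (2), $T(X)\subseteq X$. The map $T$ is affine, and its linear part is the same step with $b=0$. It therefore suffices to assume $b=0$ and prove that $\|T(v)\|_S\le\rho\|v\|_S$ for $v\in V$.

Let $v=u^0,u^1,u^2,\dots$ be the successive points computed in any one block. Thus

$$u^\ell=u^{\ell-1}-\lambda_\ell r_\ell\,a^{i_\ell},\qquad r_\ell=\langle a^{i_\ell},u^{\ell-1}\rangle .$$

Both $\lambda_\ell$ and $2-\lambda_\ell$ are at least $\epsilon$, and one of them is at least 1. Hence

$$\|u^\ell\|^2=\|u^{\ell-1}\|^2-\lambda_\ell(2-\lambda_\ell)\,r_\ell^2\ \le\ \|u^{\ell-1}\|^2-\epsilon\, r_\ell^2. \tag{3}$$

In particular, no row operation in any block increases the Euclidean norm.

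Now choose $i$ with $|\langle a^i,v\rangle|=\|Av\|_\infty$, and consider a block containing equation $i$. This equation is used in the first sweep, so $i=i_h$ for some $h\le m$. By the triangle and Cauchy–Schwarz inequalities,

$$\|Av\|_\infty\le|r_h|+\|v-u^{h-1}\|\le2\sum_{\ell=1}^h|r_\ell|\le\Bigl(4m\sum_{\ell=1}^h r_\ell^2\Bigr)^{1/2}. \tag{4}$$

By (3) and (4), this block lowers the squared norm by at least $\epsilon\|Av\|_\infty^2/(4m)$. Lemma 1 with $z=0$ now gives

$$\|T(v)\|_S^2\le\|v\|_S^2-\frac{\epsilon}{4m}\|Av\|_\infty^2 .$$

Since $V\cap\ker A=\{0\}$ and $V$ is finite dimensional, there is a $\sigma\in(0,1]$ with $\|Av\|_\infty\ge\sigma\|v\|_S$ for all $v\in V$. Take $\rho=\bigl(1-\epsilon\sigma^2/(4m)\bigr)^{1/2}$. □

The following is Theorem 1 of [8], with the limit and the rate in part (a) added.

**THEOREM 1.** *Let $A$ have no zero row or column, let the blocks be fixed and contain all the equations, and let all relaxation parameters lie in $[\epsilon,2-\epsilon]$ for some $\epsilon>0$. Let $x^0$ be arbitrary.*

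(a) *If* (1) *is consistent, then so is $B''$. For any choice of the parameters and of the positive numbers of sweeps, CARP converges to the solution $x^*$ of* (1) *nearest to $x^0$ in the norm $\|\cdot\|_S$. With $\rho<1$ as in Lemma 2,*

$$\|x^k-x^*\|_S\le\rho^k\,\|x^0-x^*\|_S .$$

(b) *If the sweeps (their number and order) and the parameters repeat with a period of $N\ge1$ steps, then CARP converges cyclically, whether or not* (1) *is consistent.*

*Proof.* (a) The solution set is a translate of $\ker A$, and $X$ is the translate through $x^0$ of its $S$-orthogonal complement. The two sets therefore meet in exactly one point, the nearest solution $x^*$. This point is fixed by every row operation, and hence by every $T_k$. Lemma 2 gives $\|x^{k+1}-x^*\|_S\le\rho\|x^k-x^*\|_S$ for all $k$. Giving every copy of $x_j$ the value $x_j^*$ solves $B''$.

(b) By Lemma 2, $T_{N-1}\circ\dots\circ T_0$ is a contraction of the complete metric space $X$. By Banach's fixed point theorem, $x^{kN}$ converges as $k\to\infty$. The point produced at a given position of the cycle starting at $x^{kN}$ is an affine function of $x^{kN}$, and this function does not depend on $k$. So that point converges as well. □

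The conditions of [8] for inconsistent systems are cyclic sweeps and a fixed parameter for each equation of $B''$. For CARP this means one parameter in $(0,2)$ for each equation of each block, the averaging being unrelaxed. These finitely many parameters lie in some interval $[\epsilon,2-\epsilon]$, so part (b) applies.

Part (b) also covers the reading of the theorem in which the averaging equations are themselves processed by row operations, with any fixed parameters in $(0,2)$. List the equations of $B''$ used in one cycle, with repetitions, as a single block. For $t=1$ a CARP step with one sweep is simply a KACZ sweep, so part (b) gives cyclic convergence for this list.

Periodicity of the *number* of sweeps cannot be dropped from (b). Take $n=1$, with $B_1=\{x=0\}$ using $\lambda=1$ and $B_2=\{x=1\}$ using $\lambda=1/2$. One sweep gives $T(x)=(1+x)/4$, and two sweeps give $T(x)=(3+x)/8$. If ever longer runs of these two steps alternate, then for every $N$ the sequence $x^{kN}$ accumulates at both fixed points, $1/3$ and $3/7$.

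Finally, $V$ and $\rho$ depend on the blocks only through $S$. The proof of (a) therefore allows the blocks to change between iterations, provided they still contain all the equations and the numbers $s_j$ stay the same.

### 3.3. CARP1: Single-equation blocks.

Suppose that each equation is a block, swept once with a common fixed parameter $\lambda\in(0,2)$. Then (2) reads

$$T(x)=x+\lambda S^{-1}A^T(b-Ax).$$

By Theorem 1(b) with $N=1$, the iterates converge to a fixed point of $T$ in $X$. This point satisfies $A^T(b-Ax)=0$. The solutions of these normal equations form a translate of $\ker A$, so the limit is the least-squares solution of the normalized system nearest to $x^0$ in $\|\cdot\|_S$. Convergence to a least-squares solution in this case is known [4].

### 3.4. Extension to the convex feasibility problem.

Gordon and Gordon also apply CARP to closed convex sets $Q_1,\dots,Q_m\subseteq\mathbb R^n$ with a nonempty intersection $Q$. Let $P_i$ be the nearest-point projection onto $Q_i$, and replace each row operation by $u\mapsto u+\lambda(P_iu-u)$. Let $I_j$ consist of the blocks whose projections can alter the $j$th coordinate, and assume as before that no $I_j$ is empty.

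**COROLLARY 1.** *In this setting, with fixed blocks containing all the sets, parameters in $[\epsilon,2-\epsilon]$, and any positive numbers of sweeps, CARP converges to a point of $Q$.*

*Proof.* Lemma 1 still holds, since it used only the fact that $\bar x_j^q=x_j$ for $q\notin I_j$. Fix $z\in Q$. Let $x^k=u^0,u^1,\dots$ be the points computed in a block, and put $r_\ell=\operatorname{dist}(u^{\ell-1},Q_{i_\ell})$. The projection inequality $\langle u-P_iu,\,z-P_iu\rangle\le0$ gives the analogue of (3):

$$\|u^\ell-z\|^2\le\|u^{\ell-1}-z\|^2-\lambda_\ell(2-\lambda_\ell)r_\ell^2\le\|u^{\ell-1}-z\|^2-\epsilon\, r_\ell^2 .$$

If $Q_i$ is used at position $h\le m$ of the first sweep, then, as in (4),

$$\operatorname{dist}(x^k,Q_i)\le r_h+\|x^k-u^{h-1}\|\le\Bigl(4m\sum_{\ell=1}^h r_\ell^2\Bigr)^{1/2}.$$

Hence, by Lemma 1,

$$\|x^{k+1}-z\|_S^2\le\|x^k-z\|_S^2-\frac{\epsilon}{4m}\max_i\operatorname{dist}(x^k,Q_i)^2 .$$

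The iterates are therefore bounded, and their distances to all the $Q_i$ tend to zero. So they have a cluster point $x^*\in Q$. Taking $z=x^*$, the sequence $\|x^k-x^*\|_S$ is nonincreasing and has a subsequence tending to zero. Thus $x^k\to x^*$. □

## 4. Conclusions and further research.

For fixed blocks and parameters in $[\epsilon,2-\epsilon]$, all CARP steps for a linear system contract the same affine subspace, in the same norm and with a common constant. On a consistent system the steps share a fixed point, which is a solution. Under periodic choices their product over a cycle has a fixed point, whether or not the system is consistent. These two facts give the whole convergence theorem of [8].

The constant $\rho$ is not intended to be sharp: it uses only the first sweep of a single block. In particular, it does not explain the gains from overrelaxation and repeated sweeps reported in [8]. Lemma 1 retains the contributions of all the blocks, and could serve as a starting point for finer estimates on systems arising from partial differential equations.
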